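# Dividing the Data Divides the Error: Convergence Theory of Decentralized Diffusion Models via Fixed-Point Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized diffusion probabilistic models (DPMs) split the data into $L$ clusters and train one expert on each. One aim is to reduce the sampling error, yet the existing guarantees do not improve with $L$. We prove that a well-chosen partition divides the error by $L$, in every dimension $d$. Take any data distribution with finite second moment and any continuous training rule. There is a partition for which the DDPM sampler, run with one randomly drawn expert, has error $\tilde{\mathcal O}\big((d/T+\varepsilon_y)/L+\varepsilon_y^2\big)$ once the number of steps $T$ is nearly linear in $d$. Here $\varepsilon_y$ is the $L^2$ error of the experts on their own clusters, and both terms in $\varepsilon_y$ are optimal up to logarithms. With exact denoisers, two network calls suffice for error arbitrarily close to $1/L$. It is essential to keep the same expert along the trajectory. If a router redraws the expert at every step, then on Gaussian data no partition into at most $2^d$ clusters avoids $\Omega(\sqrt d)$ steps.

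## 1 Introduction

Diffusion probabilistic models (Ho et al., 2020) generate data by reversing a Gaussian noising process. With one network of $L^2$ error $\varepsilon_y$, the $T$-step DDPM sampler has total variation (TV) error $\tilde{\mathcal O}(d/T+\varepsilon_y)$ (Li & Yan, 2025). The dimension can be replaced by an intrinsic dimension or a mutual information (Liang et al., 2025; Aghapour & Bayraktar, 2026), but the order $1/T$ is tight (Jiao et al., 2025). Rejection corrections make the discretization error negligible after $\tilde{\mathcal O}(d)$ steps (F. Chen et al., 2026). All these bounds are linear in $\varepsilon_y$.

Decentralized DPMs train separate experts on clusters of the data. McAllister et al. (2025) use them to distribute training. Dong et al. (2024) and H. Chen et al. (2025) use mixture kernels to lower the discretization error. Anonymous (2026), our starting point, describes two samplers. The *re-routed* sampler (their Algorithm 3) lets a classifier draw a new expert at every step. The *fixed-label* sampler (their Algorithm 4, the "naive" baseline) draws one expert at the start.

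For the first sampler they state the bound $\tilde{\mathcal O}(d/T+\varepsilon_y+TL\varepsilon_a)$, where $\varepsilon_a$ is the classifier error. Tang et al. (2026) treat its ODE analogue in Wasserstein distance. Neither bound improves with $L$, so the motivating question remains open:

*Can dividing the data reduce the error of a diffusion model, and by how much?*

Geometry suggests that it cannot, since halving the diameter of the clusters generally takes $2^{\Omega(d)}$ times as many of them. We confirm this obstruction for the re-routed sampler. The fixed-label sampler escapes it, because the clusters can be arranged so that the errors of different experts cancel.

**Table 1:** Comparison of guarantees, without logarithmic factors. The first and third rows are in TV at an early stopping time. The second is in the bounded Lipschitz metric. Ours are in TV at an arbitrarily fine resolution (Section 2).

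| Analysis | Sampler | Error |
|---|---|---|
| Li & Yan (2025) | DDPM, one network | $d/T+\varepsilon_y$ |
| F. Chen et al. (2026) | rejection-corrected, one network | $\varepsilon_y$, for $T\gtrsim d$ |
| Anonymous (2026) | re-routed, any partition | $d/T+\varepsilon_y+TL\varepsilon_a$ |
| **Theorem 3.4** | fixed-label, chosen partition | $(d/T+\varepsilon_y)/L+\varepsilon_y^2$, for $T\gtrsim d$ |
| **Theorem 3.5** | the same, exact denoisers | $1/L$, for $T=2$ |
| **Theorem 5.1** | re-routed, any partition | at least $\min\{1,\sqrt d/(TL^{2/d})\}$ on a Gaussian |

**Our contributions.**

- In Theorem 3.4, we show that $L$ experts divide both the discretization error and the network error by $L$, down to a floor of order $\varepsilon_y^2$. Proposition 3.6 shows that the dependence on $\varepsilon_y$ is sharp.
- In Theorem 3.5, we show that exact experts need only two calls, with a number of experts that does not depend on the dimension.
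- In Theorem 5.1, we show that re-routing destroys the gain, even with exact experts and an exact router.
- In Theorem 5.2, we give an explicit construction of the partition, at the slower rate $L^{-1/3}$.

Mixtures of generators trained on reweighted data appear in boosting (Tolstikhin et al., 2017; Grover & Ermon, 2018; Zhong et al., 2019). Our clusters are more constrained: they must add up to the data distribution, and each expert is called with the true mass of its cluster. The device of combining randomized rounding with a fixed point comes from calibrated forecasting (Kakade & Foster, 2008; Foster & Hart, 2021). We are not aware of an earlier form of the cancellation result, Lemma 4.1.

**Organization.** Section 2 defines the samplers and Section 3 states the results. Section 4 proves the main theorem. Section 5 treats re-routing and explicit partitions. The remaining proofs are in the Appendix.

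## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $p_d$ for the data distribution. The letters $C,c,C_0$ denote positive universal constants, and $G,G_i$ denote independent standard Gaussian vectors. The TV distance at resolution $\eta$ is

$$\mathrm{TV}_\eta(p,q)=\inf\big\{\mathbb P(|X-X'|>\eta):X\sim p,\ X'\sim q\big\}.$$

Gluing couplings gives $\mathrm{TV}_{\eta+\eta'}(p,r)\le \mathrm{TV}_\eta(p,q)+\mathrm{TV}_{\eta'}(q,r)$. The bounded Lipschitz distance is at most $2\mathrm{TV}_\eta+\eta$. After adding $\mathcal N(0,\sigma^2I)$ noise to both laws, the ordinary TV distance is at most $\mathrm{TV}_\eta+\eta/(2\sigma)$.

### 2.1 Diffusion models and transition kernels

Let $X\sim\mu$ and let $x_t=\alpha_tX+\sigma_tG$ be the noised data. We use the stochastic localization variables $\gamma=\alpha_t^2/\sigma_t^2$ and $Y=\alpha_tx_t/\sigma_t^2$ (see Montanari, 2023). In these variables the true reverse process is the Markov process $Y_\gamma=\gamma X+W_\gamma$, where $W$ is a Brownian motion. The posterior of $X$ is

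$$\mu(dx\mid y,\gamma)\propto e^{\langle y,x\rangle-\gamma|x|^2/2}\mu(dx).\tag{1}$$

Fix a grid $0\le\gamma_1<\dots<\gamma_T$ with $T\ge 2$. Put $\delta_i=\gamma_{i+1}-\gamma_i$ for $i<T$ and $\delta_T=\gamma_T$. Let $m_i^\mu(y)$ and $\Sigma_i^\mu(y)$ be the mean and covariance of (1) at $\gamma_i$. Then $\nabla m_i^\mu=\Sigma_i^\mu$. Estimating $X$ by $Y_{\gamma_i}/\gamma_i$ shows that $\gamma_i\,\mathbb E\operatorname{tr}\Sigma_i^\mu(Y_{\gamma_i})\le d$.

Given denoisers $\hat m_i$, the DDPM sampler makes $T$ calls:

$$Y_1\sim\mathcal N(0,\gamma_1I),\qquad Y_{i+1}=Y_i+\delta_i\hat m_i(Y_i)+\sqrt{\delta_i}\,G_i\quad(i<T),\qquad \hat X=\hat m_T(Y_T).\tag{2}$$

The update is the Gaussian kernel in Eq. (5) of Anonymous (2026), written in the new variables.

### 2.2 Preliminaries on decentralized DPMs

A *partition* is a family of nonnegative measures $\nu_1,\dots,\nu_L$ with sum $p_d$. It is *hard* if these are restrictions of $p_d$ to disjoint sets. Write $\pi_l=\nu_l(\mathbb R^d)$ and $\mu_l=\nu_l/\pi_l$, ignoring empty clusters. For a functional $F$ of a law, write $\bar F=\sum_l\pi_lF(\mu_l)$.

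A *training rule* assigns Borel denoisers $\hat m^\mu_1,\dots,\hat m^\mu_T$ to each possible cluster law $\mu$. Its error on $\mu$ and its error on a partition are

$$\varepsilon(\mu)^2=\sum_{i=1}^T\delta_i\,\mathbb E_\mu\big|\hat m_i^\mu(Y_{\gamma_i})-m_i^\mu(Y_{\gamma_i})\big|^2,\qquad \varepsilon_y^2=\sum_l\pi_l\,\varepsilon(\mu_l)^2 .$$

Thus each expert is tested only on its own noised data.

The **fixed-label sampler** draws $l\sim\pi$ once and runs (2) with $\hat m^{\mu_l}$. We call its output law $q_{\rm fix}$.

The **re-routed sampler** draws a new label before every call, with probabilities $a_i^l(Y_i)=\int\frac{d\nu_l}{dp_d}(x)\,p_d(dx\mid Y_i,\gamma_i)$. We call its output law $q_{\rm route}$.

## 3 Convergence Theory of the Fixed-Label Sampler

### 3.1 Assumptions

**Assumption 3.1.** $\mathbb E_{p_d}|X|^2\le M<\infty$.

**Assumption 3.2.** The training rule is continuous. That is, if $\mu_n\to\mu$ in TV and the densities $d\mu_n/dp_d$ are uniformly bounded, then $\hat m_i^{\mu_n}(y)\to\hat m_i^\mu(y)$ for all $i$ and $y$.

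**Remark 3.3.** By (1), the exact rule $\hat m^\mu=m^\mu$ is continuous. On a finite dataset, so is a fixed number of gradient steps on a smooth network, if the seed is fixed and $\mu$ enters the loss through example weights. We assume no smoothness or boundedness of the denoisers in $y$.

### 3.2 Main results

Fix a resolution $0<\eta\le\sqrt M$ and a tolerance $0<\zeta\le1/2$. The *standard grid* is geometric, with

$$\gamma_1=\frac{\zeta^2}{M},\qquad\gamma_T=\frac{d}{\zeta\eta^2},\qquad \Lambda:=\log\frac{\gamma_T}{\gamma_1},\qquad T\ge C_0(d+\Lambda)\Lambda^4.\tag{3}$$

The parameters $M,\eta,\zeta$ affect the number of steps only through the logarithm $\Lambda$.

**Theorem 3.4 (Main Theorem).** *Suppose Assumptions 3.1 and 3.2 hold, and use the standard grid. For every $L\ge1$ there is a partition into $L$ clusters such that*

$$\mathrm{TV}_{2\eta}(p_d,q_{\rm fix})\le\underbrace{\frac{36\,d\Lambda^2}{L\,T}}_{\text{Discretization error}}+\underbrace{\frac{2\varepsilon_y}{L}+4\varepsilon_y^2}_{\text{Network approximation error}}+\ 24\zeta .$$

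*If $p_d$ has no atoms, the partition can be chosen hard.*

For example, suppose the rule attains error $\varepsilon$ on every cluster. Then about $\varepsilon^{-2}$ experts give sampling error $\mathcal O(\varepsilon^2)$ in $\tilde{\mathcal O}(d)$ plain DDPM steps. Each sample still uses only one expert.

For exact experts, the number of steps need not grow with $d$ at all.

**Theorem 3.5 (Two calls).** *Suppose Assumption 3.1 holds and the denoisers are exact. Take $T=2$, $\gamma_1=0$ and $\gamma_2\ge9dM/(\zeta^2\eta^4)$. For every $L$ there is a partition into $L$ clusters, hard if $p_d$ has no atoms, with*

$$\mathrm{TV}_{2\eta}(p_d,q_{\rm fix})\le 1/L+2\zeta .$$

Theorem 3.5 evaluates the denoisers at points that are atypical for the noised data. Unlike Theorem 3.4, it makes no claim of robustness to $L^2$ errors.

**Proposition 3.6 (Sharpness).** *Let $p_d$ be uniform on $[0,1]$. Use the standard grid with $M=4$, and put $\vartheta=36\Lambda^2/T+23\zeta+3\eta$. For each $0<\theta\le1/2$ there are two continuous training rules with the following properties, for every $L$ and every partition into $L$ clusters.*

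*(a) The first has $\varepsilon_y\le\theta\sqrt{20\Lambda}$ and $\mathrm{TV}_{2\eta}(p_d,q_{\rm fix})\ge\theta/(4L)-\vartheta$.*

*(b) The second has $\varepsilon_y^2\le C\theta\log(1/\theta)$ and $\mathrm{TV}_{2\eta}(p_d,q_{\rm fix})\ge\theta-\vartheta$.*

Hence neither $\varepsilon_y/L$ nor $\varepsilon_y^2$ can be improved by more than logarithmic factors.

## 4 Proof of the Main Theorem via Fixed-Point Analysis

An expert can misplace mass inside its cluster, or it can send mass outside. We separate these two errors as follows.

Run (2) with the expert trained on $\mu$, and then draw a *repaired sample* $X^*\sim\mu(\cdot\mid Y_T,\gamma_T)$. This draw is not part of the sampler. Let $R(\mu)$ be the law of $X^*$, and define

$$\tau(\mu)=\mathrm{TV}(R(\mu),\mu),\qquad\kappa(\mu)=\mathbb P(|X^*-\hat X|>\eta).$$

We call $\tau$ the *internal error* and $\kappa$ the *leakage*. Note that $R(\mu)\ll\mu$. We show that a partition can divide the internal error by $L$, and that the leakage is of second order.

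### 4.1 Cancelling the internal errors

Let $A_1,\dots,A_N$ be disjoint Borel sets, called *cells*, with positive $p_d$-masses adding up to one. Write $[\nu]=(\nu(A_j))_{j\le N}$.

**Lemma 4.1 (Cancellation).** *Let $D$ map each measure $0\le\nu\le p_d$ to a vector in $\mathbb R_+^N$, continuously in TV. Suppose that $\sum_jD(\nu)_j=\nu(\mathbb R^d)$, and that $D(\nu)_j=0$ whenever $\nu(A_j)=0$. Then there is a partition, hard if $p_d$ has no atoms, such that*

$$\Big\|\sum_{l=1}^L\big(D(\nu_l)-[\nu_l]\big)\Big\|_1\le\frac1L\sum_{l=1}^L\big\|D(\nu_l)-[\nu_l]\big\|_1 .$$

*Proof.* Assume $L\ge2$. Let $X\sim p_d$ lie in cell $j(X)$, and let $U$ be uniform on $[0,1)$ and independent of $j(X)$. If $p_d$ has no atoms, take $U$ to be a Borel function of $X$.

For a vector of heights $h\in[1,L]^N$, give $X$ the label $\lfloor h_{j(X)}+U\rfloor$. This defines a partition that depends continuously on $h$ in TV and satisfies

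$$\nu_l(A_j)=p_d(A_j)\,(1-|h_j-l|)_+ .$$

Put $b^l=D(\nu_l)-[\nu_l]$ and $b=\sum_lb^l$. The hypotheses give

$$\sum_jb^l_j=0,\qquad b^l_j=0\ \text{ whenever }|h_j-l|\ge1.\tag{4}$$

Consider the map that sends $h$ to $h+b(h)$ and clips each coordinate to $[1,L]$. It raises overproduced cells and lowers underproduced ones. By Brouwer's theorem it has a fixed point. At that point, $b_j>0$ forces $h_j=L$, and $b_j<0$ forces $h_j=1$.

Fix $l$. Let $E=\{j:h_j>l\}$ if $l<L$, and $E=\{j:h_j=L\}$ if $l=L$. The set $E$ contains every $j$ with $b_j>0$ and none with $b_j<0$. Since $b$ sums to zero, $\sum_{j\in E}b_j=\frac12\|b\|_1$.

By (4), $b^k$ vanishes on $E$ when $k<l$. When $k>l$, it vanishes off $E$ and hence sums to zero on $E$. Only cluster $l$ contributes, so

$$\tfrac12\|b\|_1=\sum_{j\in E}b^l_j\le\tfrac12\|b^l\|_1 .$$

This holds for every $l$. Averaging over $l$ proves the lemma. $\square$

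In words, the net error flows from the lowest cells to the highest, and all of it must pass through each of the $L$ experts.

**Proposition 4.2.** *Under Assumptions 3.1 and 3.2, for any grid and any $L$, there is a partition, hard if $p_d$ has no atoms, with*

$$\mathrm{TV}_{2\eta}(p_d,q_{\rm fix})\le\bar\tau/L+\bar\kappa+\zeta .$$

*Proof.* Choose finitely many cells of diameter at most $\eta$, together with at most one further cell of mass at most $\zeta$. For $\nu=\pi\mu$ with $\mu$ a probability measure, put $D(\nu)=\pi[R(\mu)]$, and put $D(0)=0$. This map preserves mass. It vanishes on empty cells because $R(\mu)\ll\mu$.

It is continuous at $0$ because it preserves mass. If $\nu_n\to\nu\ne0$, Assumption 3.2 makes the Gaussian transition densities in (2) converge pointwise. By Scheffé's lemma, the laws of $Y_T$ converge in TV. By (1), the posterior mean of any bounded function $g$ converges at every $y$. Hence $\int g\,dR(\mu_n)\to\int g\,dR(\mu)$, and $D$ is continuous.

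By Lemma 4.1, the cell probabilities of $\sum_l\pi_lR(\mu_l)$ and of $p_d$ are within $\bar\tau/L$ in TV. We can therefore couple $X^*$ with $X\sim p_d$ so that $\mathbb P(|X^*-X|>\eta)\le\bar\tau/L+\zeta$. Finally, $\mathbb P(|X^*-\hat X|>\eta)=\bar\kappa$. $\square$

### 4.2 Bounding the errors of one expert

Use the standard grid, and fix a law $\mu$ with finite second moment. Consider three laws of $(Y_1,\dots,Y_T)$, all started from the true law of $Y_{\gamma_1}$:

- $\mathsf P$ is the true process;
- $\mathsf Q$ follows the updates (2) with the exact denoisers;
- $\hat{\mathsf Q}$ follows them with the learned denoisers.

A subscript $T$ denotes the last marginal.

**Lemma 4.3.** $\mathrm{TV}(\mathsf Q_T,\mathsf P_T)\le36d\Lambda^2/T$.

This is the rate of Li & Yan (2025). Appendix A.1 gives a short proof with explicit constants, using the change of variables and Jensen argument of Li et al. (2024) and Liang et al. (2025).

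A TV bound is too weak for the leakage, because the leakage is not divided by $L$. We need to know that rare events stay rare under the sampler.

**Lemma 4.4.** *We have $\mathrm{TV}(\hat{\mathsf Q},\mathsf Q)\le2\varepsilon(\mu)+6\zeta$. Moreover, every Borel function $0\le g\le1$ satisfies*

$$\int g\,d\hat{\mathsf Q}_T\le4\int g\,d\mathsf P_T+2\varepsilon(\mu)^2+12\zeta.\tag{5}$$

The proof is in Appendix A.2.

**Bounding the forward error.** The actual sampler starts from $\mathcal N(0,\gamma_1I)$. By convexity, its path law is within $\omega(\mu):=\frac12\sqrt{\gamma_1}\,\mathbb E_\mu|X|$ of $\hat{\mathsf Q}$ in TV. Every partition has $\bar\omega\le\zeta/2$.

**Proof of Theorem 3.4.** The repair step maps $\mathsf P_T$ to $\mu$. Data processing and the two lemmas therefore give

$$\tau(\mu)\le36d\Lambda^2/T+2\varepsilon(\mu)+6\zeta+\omega(\mu).\tag{6}$$

Next let $g(y)=\mu(\{x:|x-\hat m_T(y)|>\eta\}\mid y,\gamma_T)$. By Markov's inequality,

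$$\int g\,d\mathsf P_T\le\frac{d+\varepsilon(\mu)^2}{\gamma_T\eta^2}\le\zeta+\frac{\varepsilon(\mu)^2}{2}.$$

Then (5) gives

$$\kappa(\mu)\le4\varepsilon(\mu)^2+16\zeta+\omega(\mu).\tag{7}$$

Average (6) and (7) over the partition of Proposition 4.2, and use $\bar\varepsilon\le\varepsilon_y$. The terms in $\zeta$ add up to at most $(6.5+16.5+1)\zeta$. $\square$

## 5 Extensions: Re-Routing and Explicit Partitions

### 5.1 A lower bound for the re-routed sampler

**Theorem 5.1.** *Let $p_d=\mathcal N(0,I_d)$, with exact experts and the exact router. Take any grid with $T$ calls and any partition into $L$ clusters. The partition may even change from call to call. For every $\eta\ge0$, the error $\varrho=\mathrm{TV}_\eta(p_d,q_{\rm route})$ satisfies*

$$\varrho\log(e/\varrho)+\eta\ \ge\ c\,\min\Big\{1,\frac{\sqrt d}{T\,L^{2/d}}\Big\}.$$

For $L\le2^d$, re-routing thus needs $\Omega(\sqrt d)$ calls to reach a small constant error. On the same data, the fixed-label sampler needs two calls and a constant number of experts.

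The reason is that averaging over a fresh label returns the drift of the undivided model. The label can then restore at most a fraction $1-L^{-2/d}$ of the variance that a DDPM step omits. The proof is in Appendix B.

### 5.2 Constructing the partition

The partition of Theorem 3.4 comes from Brouwer's theorem. The following procedure replaces it by online gradient ascent (Zinkevich, 2003) on a discriminator.

Take the cells and the map $D$ from Proposition 4.2, and write $p=[p_d]$. For a finite dataset the cells can be the data points. Fix an integer $J\ge1$, start from $f^1=0\in\mathbb R^N$, and repeat for $s=1,\dots,J^2$:

1. Cut $[-1,1]$ into $J$ equal intervals. Group the cells by the interval that contains $f^s_j$, and train one expert on each group.
2. Let $q^s$ be the sum of $D$ over these groups, and put $r^s_j=\min\{q^s_j/p_j,4\}-1$.
3. Let $f^{s+1}$ be $f^s+r^s/(3J)$, clipped to $[-1,1]^N$.

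All the groups, each scaled by $J^{-2}$, form a partition into $L=J^3$ clusters.

**Theorem 5.2.** *Under Assumption 3.1, on the standard grid and for any training rule, this partition satisfies*

$$\mathrm{TV}_{2\eta}(p_d,q_{\rm fix})\le\tfrac52L^{-1/3}+6\varepsilon_y^2+30\zeta .$$

*Proof.* Inner products and norms are taken with respect to $p$. Clipping is a contraction and $|r^s_j|\le3$. Hence every $f\in[-1,1]^N$ satisfies

$$\|f^{s+1}-f\|_2^2\le\|f^s-f\|_2^2-\tfrac{2}{3J}\langle f-f^s,r^s\rangle+J^{-2}.$$

Summing over $s$ gives $\sum_s\langle f-f^s,r^s\rangle\le3J$.

Put $b^s=q^s/p-1$, so that $\|b^s\|_1\le2$. On each group, $b^s$ has mean zero and $f^s$ is within $1/J$ of a constant. Therefore $\langle f^s,b^s\rangle\le2/J$.

Let $\beta$ be the average over $s$ of $\|b^s-r^s\|_1=\sum_j(q^s_j-4p_j)_+$. For each group, apply (5) to the posterior probability of the cells where $q_j^s>4p_j$, and add the forward error. This gives $\beta\le2\varepsilon_y^2+12.5\zeta$.

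Maximizing over $f$ now yields $\frac12\|J^{-2}\sum_sb^s\|_1\le\frac5{2J}+\beta$. We finish with the coupling of Proposition 4.2 and (7). $\square$

### 5.3 Simple clusters for feature means

The clusters above may be intricate sets. If only the means of given features matter, parallel slabs in feature space suffice, whatever the number of features.

**Proposition 5.3.** *Suppose Assumptions 3.1 and 3.2 hold, and take any grid and any $L\ge2$. Let $\psi:\mathbb R^d\to\mathbb R^k$ be $\lambda$-Lipschitz with $|\psi|\le1$. For $w$ in the unit ball, give $x$ the label $l$ with probability $(1-|h(x)-l|)_+$, where $h=\frac{L+1}2+\frac{L-1}2\langle w,\psi\rangle$. For some $w$,*

$$\big|\mathbb E_{q_{\rm fix}}\psi-\mathbb E_{p_d}\psi\big|\le\frac{4\bar\tau}{L-1}+2\bar\kappa+\lambda\eta .$$

*Proof.* The bias $b(w)=\sum_l\pi_l\int\psi\,d(R(\mu_l)-\mu_l)$ is continuous, as in Proposition 4.2. Take a fixed point of the map that projects $w+b(w)$ onto the unit ball. There $|b|=\langle w,b\rangle$.

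Under both $\mu_l$ and $R(\mu_l)$, the function $\langle w,\psi\rangle$ stays in one interval of length $4/(L-1)$. So $|b|\le4\bar\tau/(L-1)$. Replacing $X^*$ by $\hat X$ costs at most $2\bar\kappa+\lambda\eta$. $\square$

## 6 Conclusion

Dividing the data among $L$ experts can divide both the discretization error and the network error by $L$, down to a floor quadratic in the network error. Redrawing the expert at every step forfeits this gain in discretization error.

The results have three limits. The partition depends on the training rule and the grid, so they do not apply when institutions dictate the clusters. The error $\varepsilon_y$ is measured on the constructed clusters, which may be harder to learn than $p_d$. The explicit construction uses exact cell frequencies and attains only $L^{-1/3}$. Whether the rate $1/L$ can be reached efficiently remains open.

## References

- Aghapour, A., Bayraktar, E. (2026). Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969.
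- Anonymous (2026). Convergence theory of decentralized diffusion models via pseudo-non-Markov analysis. ICLR submission.
- Chen, F., Chewi, S., Daskalakis, C., Rakhlin, A. (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- Chen, H., et al. (2025). Gaussian mixture flow matching models. ICML.
- Dong, Y.-J., et al. (2024). DC-DPM: a divide-and-conquer approach for diffusion reverse process. Preprint.
- Foster, D., Hart, S. (2021). Forecast hedging and calibration. J. Political Economy.
- Grover, A., Ermon, S. (2018). Boosted generative models. AAAI.
- Guo, D., Shamai, S., Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory.
- Ho, J., Jain, A., Abbeel, P. (2020). Denoising diffusion probabilistic models. NeurIPS.
- Jiao, Y., Zhou, Y., Li, G. (2025). Optimal convergence analysis of DDPM for general distributions. Preprint.
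- Kakade, S., Foster, D. (2008). Deterministic calibration and Nash equilibrium. J. Comput. Syst. Sci.
- Li, G., Wei, Y., Chi, Y., Chen, Y. (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. Preprint.
- Li, G., Yan, Y. (2025). O(d/T) convergence theory for diffusion probabilistic models under minimal assumptions. ICLR.
- Liang, J., Huang, Z., Chen, Y. (2025). Low-dimensional adaptation of diffusion models: convergence in total variation. COLT.
- McAllister, D., Tancik, M., Song, J., Kanazawa, A. (2025). Decentralized diffusion models. arXiv:2501.05450.
- Montanari, A. (2023). Sampling, diffusions, and stochastic localization. Preprint.
- Reeves, G., Pfister, H. (2025). Information-theoretic proofs for diffusion sampling. Preprint.
- Tang, C., Xue, X., Wang, F., Zhang, C., Yin, H. (2026). Wasserstein convergence of ODE-based samplers in decentralized diffusion model via velocity field decomposition. arXiv:2606.15835.
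- Tolstikhin, I., et al. (2017). AdaGAN: boosting generative models. NeurIPS.
- Zhong, P., et al. (2019). Rethinking generative mode coverage: a pointwise guaranteed approach. NeurIPS.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

# Appendix

## A Convergence Proofs

We drop the superscript $\mu$. On the standard grid, $\Lambda>2$ and $\delta_i=u\gamma_i$ for $i<T$, where $u=e^{\Lambda/(T-1)}-1\le4\Lambda/T$. Define

$$K(B)=uB(1+2uT)\le36B\Lambda^2/T.$$

For numbers $s_j\ge0$, summation by parts gives

$$\sum_{j=i}^{T-1}\delta_j(s_j-s_{j+1})\le u\gamma_is_i+u^2\sum_{j=i+1}^{T-1}\gamma_js_j.\tag{8}$$

### A.1 Proof of Lemma 4.3

By data processing, it suffices to add up the TV errors of single steps, each started from the true marginal.

Fix $i<T$. Put $v=1/\gamma_i$, $r=1/(1+u)$ and $x=vy$. Let $f_v$ be the density of $\mu*\mathcal N(0,vI)$. In the variable $x$, the step first applies the map

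$$\Phi(x)=rx+(1-r)\,m_i(x/v)$$

and then adds $\mathcal N(0,(r-r^2)vI)$ noise. This noise carries $f_{r^2v}$ to the next true marginal $f_{rv}$. So the error of the step is at most $\mathrm{TV}(\Phi_\#f_v,f_{r^2v})$.

Let $A=\gamma_i\Sigma_i\succeq0$. Then $\nabla\Phi=r(I+uA)$. Thus $\Phi$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism. Taking expectations under the posterior, Jensen's inequality gives

$$\frac{f_{r^2v}(\Phi(x))}{f_v(x)}=r^{-d}\,\mathbb E\Big[\exp\Big(\frac{|x-X|^2}{2v}-\frac{|\Phi(x)-X|^2}{2r^2v}\Big)\Big|\,x\Big]\ge r^{-d}e^{-(u+u^2/2)\operatorname{tr}A}.$$

Change variables, and use $1-e^{-t}\le t$ and $\log(1+t)\ge t/(1+t)$:

$$\mathrm{TV}(\Phi_\#f_v,f_{r^2v})=\mathbb E\Big(1-\frac{f_{r^2v}(\Phi)\det\nabla\Phi}{f_v}\Big)_+\le\mathbb E\operatorname{tr}\big[(uA)^2(I+uA)^{-1}\big]+\frac{u^2d}2 .$$

Given $Y_i$, the best linear estimate of $X$ from the next true increment has squared error $\operatorname{tr}[\Sigma_i(I+\delta_i\Sigma_i)^{-1}]$. The posterior mean does at least as well. Since $uA=\delta_i\Sigma_i$, it follows that

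$$\mathbb E\operatorname{tr}\big[(uA)^2(I+uA)^{-1}\big]\le\delta_i(s_i-s_{i+1}),\qquad s_i:=\mathbb E_{\mathsf P}\operatorname{tr}\Sigma_i\le d/\gamma_i .$$

By (8), the step errors add up to at most $K(d)$. $\square$

### A.2 Proof of Lemma 4.4

Put $n=\lceil\log(1/\zeta)\rceil\le\Lambda$, $B=2d+4\log(T/\zeta)$ and $K=K(B)$. If $C_0$ in (3) is large enough, then $K\le1/(50n^2)$. Call a state $y$ at time $i$ *good* if $\gamma_i\operatorname{tr}\Sigma_i(y)\le B$.

**Step 1: true states are good.** We have $\gamma_i\operatorname{tr}\Sigma_i\le\mathbb E[\gamma_i|X-Y_i/\gamma_i|^2\mid Y_i]$. Under $\mathsf P$, the variable inside this expectation is $\chi^2_d$. By Jensen's inequality, $\mathbb E_{\mathsf P}\,e^{\gamma_i\operatorname{tr}\Sigma_i/4}\le2^{d/2}$. By Markov's inequality and a union bound, all $T$ states are good with $\mathsf P$-probability at least $1-\zeta$.

**Step 2: comparing the kernels.** Let $p_i$ and $q_i$ be the transition densities of $\mathsf P$ and $\mathsf Q$. As in the pseudo-non-Markov analysis of Anonymous (2026), we condition on the clean data. With $\xi=X-m_i(y)$, Jensen's inequality gives

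$$\frac{p_i(y'\mid y)}{q_i(y'\mid y)}=\mathbb E\Big[e^{\langle\xi,\,y'-y-\delta_im_i(y)\rangle-\delta_i|\xi|^2/2}\,\Big|\,Y_i=y\Big]\ge e^{-\delta_i\operatorname{tr}\Sigma_i(y)/2}.\tag{9}$$

We also use the I-MMSE identity (Guo et al., 2005): for $X$ with finite second moment,

$$I(X;\delta X+W_\delta)=\frac12\int_0^\delta\mathbb E\big|X-\mathbb E[X\mid tX+W_t]\big|^2dt .$$

Its integrand is nonincreasing. Hence, as in Reeves & Pfister (2025),

$$\mathrm{KL}(p_i\|q_i)=\tfrac{\delta_i}2\operatorname{tr}\Sigma_i-I(X;Y_{i+1}\mid Y_i=y)\le\tfrac{\delta_i}2\big(\operatorname{tr}\Sigma_i-\mathbb E_{\mathsf P}[\operatorname{tr}\Sigma_{i+1}\mid Y_i=y]\big).$$

Suppose $y$ is good at time $i$, and put $s_j=\mathbb E_{\mathsf P}[\operatorname{tr}\Sigma_j\mid Y_i=y]$ for $j\ge i$. Then $s_j\le s_i$ and $(\gamma_j-\gamma_i)s_j\le d$, so $\gamma_js_j\le2B$. The chain rule and (8) show that

$$\mathrm{KL}\big(\mathsf P(Y_{i+1},\dots,Y_T\in\cdot\mid Y_i=y)\,\big\|\,\mathsf Q(Y_{i+1},\dots,Y_T\in\cdot\mid Y_i=y)\big)\le K/2.\tag{10}$$

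**Step 3: the likelihood ratio stays below 2.** We use a John–Nirenberg iteration. The process $Z_i=\prod_{j<i}(q_j/p_j)(Y_{j+1}\mid Y_j)$ is a positive $\mathsf P$-martingale. Put $t=1/(4n)$ and $\phi(z)=z-1-\log z$.

Start from a good state at time $i$. Then $\phi(Z_j/Z_i)$ is a nonnegative submartingale, with final mean at most $K/2$ by (10). Also $\phi(e^t)\ge t^2/2$. By Doob's inequality, $\log Z$ later rises by $t$ with probability at most $K/t^2\le16/50<1/e$.

Stop each time $\log Z$ has risen by at least $t$ since the previous stop. By the Markov property, the probability that all states are good and there are $n$ such stops is at most $e^{-n}\le\zeta$.

By (9), one step from a good state raises $\log Z$ by at most $K/2\le t$. So if all states are good and there are fewer than $n$ stops, then $\log Z\le2nt<\log2$ throughout.

Let $S$ be the first $i$ at which $Z_i>2$ or the state is not good, with $S=\infty$ if there is none. We have shown that $\mathsf P(S\le T)\le2\zeta$. Since $Z_S\le2e^{K/2}\le3$ on $\{S\le T\}$,

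$$\mathsf Q(S\le T)=\mathbb E_{\mathsf P}[Z_S;\,S\le T]\le6\zeta .$$

**Step 4: learned denoisers.** Write $\varepsilon=\varepsilon(\mu)$. Let $\tilde{\mathsf Q}$ use $\hat m_i$ at steps $i<S$ and $m_i$ afterwards. Since $Z_i\le2$ for $i<S$,

$$\mathrm{KL}(\mathsf Q\|\tilde{\mathsf Q})=\frac12\sum_{i<T}\delta_i\,\mathbb E_{\mathsf P}\big[Z_i|\hat m_i-m_i|^2;\ i<S\big]\le\varepsilon^2 .$$

The path stopped at $S$ has the same law under $\tilde{\mathsf Q}$ and $\hat{\mathsf Q}$. Pinsker's inequality therefore gives

$$\mathrm{TV}(\hat{\mathsf Q},\mathsf Q)\le\tilde{\mathsf Q}(S\le T)+\mathrm{TV}(\tilde{\mathsf Q},\mathsf Q)\le6\zeta+\sqrt2\,\varepsilon .$$

To prove (5), let $g'$ equal $g(Y_T)$ on $\{S=\infty\}$ and $1$ elsewhere. Use $a^2\le2b^2+2(a-b)^2$ for the square roots of the densities, together with $\int(\sqrt{d\mathsf Q}-\sqrt{d\tilde{\mathsf Q}})^2\le\mathrm{KL}(\mathsf Q\|\tilde{\mathsf Q})$. This yields

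$$\int g\,d\hat{\mathsf Q}_T\le\int g'\,d\tilde{\mathsf Q}\le2\int g'\,d\mathsf Q+2\varepsilon^2\le2\Big(2\int g\,d\mathsf P_T+6\zeta\Big)+2\varepsilon^2.\qquad\square$$

### A.3 Proof of Theorem 3.5

Write $\gamma=\gamma_2$ and $M_\mu=\mathbb E_\mu|X|^2$. The sampler produces $z:=Y_2/\gamma=\mathbb E_\mu X+G/\sqrt\gamma$ and outputs $\hat X=m_2(Y_2)$.

The posterior reweights $\mu$ by a decreasing function of $|x-z|$. Hence $|\hat X-z|^2\le\int|x-z|^2\mu(dx)\le M_\mu+|G|^2/\gamma$.

The Jacobian of $\hat X$ in $G$ is $\sqrt\gamma\,\Sigma_2$. Gaussian integration by parts and Cauchy–Schwarz give

$$\mathbb E|X^*-\hat X|^2=\mathbb E\operatorname{tr}\Sigma_2(Y_2)=\frac{\mathbb E\langle\hat X-z,G\rangle}{\sqrt\gamma}+\frac d\gamma\le\sqrt{\frac{dM_\mu}{\gamma}}+\frac{2d}\gamma .$$

Averaged over any partition, the right side is at most $\sqrt{dM/\gamma}+2d/\gamma\le\zeta\eta^2$. So $\bar\kappa\le\zeta$ by Markov's inequality. Now apply Proposition 4.2 with $\bar\tau\le1$. $\square$

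## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 5.1

**Step 1: a coupling.** Put $v_i=1/(1+\gamma_i)$, with $v_0=1$ and $v_{T+1}=0$. For $0\le i\le T$ put $c_i=1-v_{i+1}/v_i$. The posterior of $p_d$ at $Y_i$ is $\mathcal N(H_i,v_iI)$, where $H_i=v_iY_i$.

We realize the router as follows. Draw independent $\xi_i\sim\mathcal N(0,v_iI)$ for $0\le i\le T$. For $i\ge1$, choose the label $l_i=l$ with probability $\frac{d\nu_l}{dp_d}(H_i+\xi_i)$. Write $a_i=a_i^{l_i}(Y_i)$ and $a_0=1$.

Let $\mathcal G$ be generated by all labels and all the sampler's Gaussian noise, including the initial noise $G_0$. Each $H_i$ is $\mathcal G$-measurable. So given $\mathcal G$, the $\xi_i$ are independent, and $\xi_i$ has density at most $(2\pi v_i)^{-d/2}/a_i$. The chosen expert returns $H_i+\mathbb E[\xi_i\mid\mathcal G]$.

With $H_0=0$ and $H_{T+1}=\hat X$, the recursion (2) becomes

$$H_{i+1}=H_i+c_i\,\mathbb E[\xi_i\mid\mathcal G]+\sqrt{c_iv_{i+1}}\,G_i,\qquad0\le i\le T.$$

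Since $c_i^2v_i+c_iv_{i+1}=v_i-v_{i+1}$, the vector $X'=\sum_i(c_i\xi_i+\sqrt{c_iv_{i+1}}\,G_i)$ is standard Gaussian. Moreover,

$$\mathbb E\big[|X'|^2\mid\mathcal G\big]=|\hat X|^2+V,\qquad V=\sum_ic_i^2\operatorname{tr}\operatorname{Cov}(\xi_i\mid\mathcal G).$$

**Step 2: the missing variance.** By the density bound, the conditional law of $\xi_i$ has entropy at least $\frac d2\log(2\pi v_i)+\log a_i$. Gaussians maximize entropy for a given total variance, so $\operatorname{tr}\operatorname{Cov}(\xi_i\mid\mathcal G)\ge d\,v_ia_i^{2/d}/e$.

There are $L$ labels, so $\mathbb P(a_i\ge1/(2L))\ge1/2$. Also $\sum_ic_i^2v_i\ge\sum_i(v_i-v_{i+1})^2\ge1/(T+1)$. Hence every event $E$ of probability at least $3/4$ satisfies

$$\mathbb E[V;E]\ge\frac{d\,(2L)^{-2/d}}{4e(T+1)}.\tag{11}$$

**Step 3: a test function.** We may assume $\varrho\le1/16$ and $\eta\le1/32$, since otherwise the claim is trivial. Couple $\hat X$ with $X\sim p_d$ so that $\mathbb P(|X-\hat X|>\eta)=\varrho$.

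Outside that event, $|\hat X|^2\ge|X|^2-2\eta|X|$. Chebyshev's inequality gives $\mathbb P(|X|^2<d-4\sqrt d)\le1/8$. Markov's inequality gives $\mathbb P(2\eta|X|>\sqrt d)\le1/16$. So the event $E=\{|\hat X|^2\ge d-5\sqrt d\}$ has probability at least $3/4$.

Let $F(x)=(|x|^2-d+5\sqrt d)_+$. Since $X$ and $X'$ have the same law, the conditional Jensen inequality gives $\mathbb EF(X)-\mathbb EF(\hat X)\ge\mathbb E[V;E]$.

On the other hand, the $\chi^2$ tail bound gives $\mathbb P(F(X)>t\sqrt d)\le Ce^{-ct}$. Therefore

$$\mathbb EF(X)-\mathbb EF(\hat X)\le2\eta\sqrt d+\mathbb E\big[F(X);\,|X-\hat X|>\eta\big]\le2\eta\sqrt d+C\sqrt d\,\varrho\log(e/\varrho).$$

Comparing this with (11) proves the theorem. $\square$

### B.2 Proof of Proposition 3.6

Each rule returns the exact denoisers of a perturbed law $\tilde\mu$ on $[0,2]$ that depends continuously on $\mu$ in TV. Both rules are therefore continuous.

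Put $\tilde p=\sum_l\pi_l\tilde\mu_l$. Applying (6) and (7) to each $\tilde\mu_l$, with zero network error, gives $\mathrm{TV}_\eta(q_{\rm fix},\tilde p)\le36\Lambda^2/T+23\zeta$. By the triangle inequality, it remains to bound $\mathrm{TV}_{3\eta}(p_d,\tilde p)$ from below and $\varepsilon(\mu)$ from above.

**(a)** Let $F_\mu$ be the distribution function of $\mu$, which is continuous. Give $\tilde\mu$ the density $w=1+\theta(2F_\mu-1)$ with respect to $\mu$. Under the posterior of $\mu$, the denoiser error is $|\operatorname{Cov}(X,w)|/\mathbb Ew\le2\theta\sqrt{\Sigma_i}$. Hence $\varepsilon(\mu)^2\le4\theta^2(uT+1)\le20\theta^2\Lambda$.

The distribution function of $\tilde\mu$ is $F_\mu-\theta F_\mu(1-F_\mu)$. Let $t$ be a median of the heaviest cluster, whose mass is at least $1/L$. Then $\tilde p([0,t])\le t-\theta/(4L)$. So $\mathrm{TV}_{3\eta}(p_d,\tilde p)\ge\theta/(4L)-3\eta$.

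**(b)** Let $\tilde\mu$ be $(1-\theta)\mu$ plus an atom of mass $\theta$ at $2$. Then $\mathrm{TV}_{3\eta}(p_d,\tilde p)\ge\theta$ if $\eta<1/3$. For larger $\eta$, the claimed lower bound is trivial.

Let $\ell$ be the likelihood ratio of $Y_{\gamma_i}$ under the atom against $\mu$, and let $a$ be the posterior weight of the atom. The denoiser error is at most $2a$. Since $a\le\min\{1,2\theta\ell\}$, we have $a^2\le\min\{2\theta\ell,\sqrt\ell\}$.

Now $\mathbb E_\mu\ell=1$. Splitting at $Y_{\gamma_i}/\gamma_i=3/2$ and using Cauchy–Schwarz gives $\mathbb E_\mu\sqrt\ell\le2e^{-\gamma_i/16}$. Since $u\le1$, we may compare the sum over the grid with an integral:

$$\varepsilon(\mu)^2\le8\sum_i\delta_i\min\{\theta,e^{-\gamma_i/16}\}\le C\theta\log(1/\theta).\qquad\square$$
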